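# Learning Max-Margin Tree Predictors with Maximum Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured predictors allow inference in linear time, but the tree is often unknown. For generative models, the Chow–Liu algorithm finds it as a maximum spanning tree. For max-margin predictors the problem is NP-hard, and the existing methods are heuristics. We ask whether predictors have a Chow–Liu theorem of their own when the inputs are random. We first prove that randomness alone does not help: learning is NP-hard even with binary labels and a single Gaussian feature. We then give two settings in which a maximum spanning tree provably succeeds. If the singleton scores are independent and log-concave with comparable variances, edges can be scored by the covariance of their labels. If the singleton scores are a well-conditioned linear function of a shared Gaussian input, edges can be scored by how often their labels flip together under a small perturbation. In both settings we learn a tree predictor in polynomial time, with no assumptions on the shape of the tree, the edge weights or the biases.

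## 1 Introduction

In multi-label classification, one input is mapped to many related decisions, such as the topics of a document or the functions of a gene. Max-margin Markov networks [Taskar et al., 2003] make these decisions jointly, by maximizing a score with terms for single labels and for pairs of labels. The maximization takes linear time when the pairs form a tree. Topics and gene functions rarely come with a natural tree, so the tree has to be learned.

Meshi et al. [2013] formulated this problem and proved that it is NP-hard. They contrasted it with the generative problem, which is solved by a maximum spanning tree of pairwise mutual informations [Chow and Liu, 1968]. They also proposed a non-convex regularizer, which outperformed two spanning tree baselines on synthetic data. They left open whether any natural condition makes the problem tractable.

Their hard instances, however, use carefully chosen inputs. This suggests a question: *when the inputs are random, is there a pairwise statistic whose maximum spanning tree is the right tree for prediction?* There are two obstacles. First, the outputs of a tree predictor are not a Markov field on its tree, so the argument of Chow and Liu does not apply. Second, the tree may be impossible to identify. Labels joined by a heavy edge almost never disagree, and edges at an almost constant label leave almost no trace in the data. A guarantee for all weights must therefore show that the wrong trees we may return still predict well.

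We answer the question for the multi-label model in the experiments of Meshi et al. We first show that some condition beyond randomness is needed, since learning is NP-hard when the input is one standard Gaussian variable (Theorem 3.1). We then prove a structural result: if the edge scores decrease along the tree in a suitable sense, the true weights can be moved to *any* near-maximum spanning tree with little loss.

We apply this result twice. For independent singleton scores, label covariance has the required property, while mutual information can select the wrong tree. This gives a polynomial-time learner that chooses the tree without looking at the inputs (Theorem 5.2). For singleton scores that share a Gaussian or smoothed input, we train a fully connected model and count which of its outputs flip together. This takes polynomial time whenever the singleton weight matrix has bounded condition number (Theorem 5.3). As far as we know, these are the first polynomial-time guarantees for learning a max-margin tree predictor whose tree is unknown.

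## 2 Tree Predictors with Random Inputs

Let $x\in\mathbb R^d$ be an input and $y\in\{-1,1\}^n$ a labeling, with $n\ge2$. A *tree predictor* consists of a spanning tree $T$ and a score

$$S(y;x)=h(x)^\top y+\psi(y),\qquad h(x)=Ux+\theta,\qquad \psi(y)=\sum_{ij\in T}w_{ij}y_iy_j. \tag{1}$$

It outputs $y(x)=\operatorname{argmax}_yS(y;x)$. We call the singleton score $h_i(x)$ the *field* of label $i$. Edge weights may be zero. Up to recoding the labels and adding a constant feature, this is the model of Finley and Joachims [2008] used by Meshi et al.

The learner receives independent examples $(x,y(x))$ from an unknown tree predictor that almost surely has no ties. None of $T,w,U,\theta$ is known. The *error* of a hypothesis is the probability that $y(x)$ is not its unique maximizer. The goal is to output, with probability at least $2/3$, a tree predictor with error at most $\epsilon\in(0,1)$. We treat real numbers as exact, and count a convex quadratic program of polynomial size as solvable in polynomial time.

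Weights are fitted by hard-margin training with the linear programming (LP) relaxation. For a graph $G$, let $\mathcal L_G$ be the polytope of locally consistent node and edge marginals. Extend the score, now with edges in $G$, and the Hamming loss $\Delta$ linearly to $\mathcal L_G$. The procedure $\mathrm{Train}(G)$ solves

$$\min\|(U,\theta,w)\|^2\quad\text{s.t.}\quad S(y^m;x^m)-S(q;x^m)\ge\Delta(q,y^m)\quad\forall m,\ \forall q\in\mathcal L_G. \tag{2}$$

By LP duality this is a quadratic program of polynomial size [Taskar et al., 2003]. The trained model predicts by maximizing over $\mathcal L_G$ and rounding the node marginals. The following standard bound is proved in App. A.

**Lemma 2.1.** *If the examples come from a predictor whose tree is contained in $G$, then $\mathrm{Train}(G)$ on $M$ examples is almost surely feasible and has expected error at most $n(n+d)/M$.*

Set $M=\lceil20n(n+d)/\epsilon\rceil$ and $\eta=1/(10M)$. Call a tree $T'$ *adequate* if some predictor on $T'$, almost surely without ties, has error at most $\eta$. That predictor labels $M$ fresh examples correctly with probability at least $0.9$. By Lemma 2.1 and Markov's inequality, $\mathrm{Train}(T')$ on these examples has error at most $\epsilon/2+\eta\le\epsilon$ with probability at least $0.8$. It therefore suffices to find an adequate tree with probability $0.9$.

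## 3 Learning from One Gaussian Feature is NP-hard

We start with the case in which all fields are driven by the same random number.

**Theorem 3.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm learns tree predictors in time $\mathrm{poly}(n,1/\epsilon)$, even when $d=1$ and $x\sim N(0,1)$.*

*Proof.* We reduce from the NP-hard Set Splitting problem [Lovász, 1973]. Given a family $\mathcal F$ of subsets of $V$, the task is to color $V$ with two colors so that no member of $\mathcal F$ is monochromatic. Define the *base labels* $B=V\cup\{t,o,f\}$ and the *test sets*

$$\{t,o\},\quad\{o,f\},\quad\{v,t,f\}\ \ (v\in V),\quad F\cup\{t\},\ F\cup\{f\}\ \ (F\in\mathcal F).$$

Suppose a forest on $B$ has an edge inside every test set. It contains the path $t,o,f$, so it must join each $v\in V$ to $t$ or $f$, and it has no room for further edges. These choices split $\mathcal F$. Conversely, a splitting gives such a tree $T_0$.

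Next we define labelings $y^0,\dots,y^N$, starting with all labels at $-1$. Each move from $y^{r-1}$ to $y^r$ has its own *control labels*, which switch from $-1$ to $1$ in that move and never change otherwise. There are three kinds of move.

- A *reset* has $|B|$ controls and gives the base labels any prescribed values.
- A *rise* of $i\in B$ has no controls. It starts with all base labels at $-1$ and switches $i$ to $1$.
- A *test* of a test set $Z$ has $|Z|-1$ controls. It starts with exactly the base labels in $Z$ at $1$ and switches them to $-1$.

We perform one rise of each base label and $|B|^2$ tests of each test set, each preceded by a reset. A final reset sets all base labels to $1$. An input is labeled $y^r$ if $r<Nx<r+1$, with the first and last intervals extended to infinity. Every interval has probability greater than $\epsilon=1/(5N)$.

Suppose a splitting exists, and write $s=Nx$. Give the edges of $T_0$ weight $1$, and give base label $i$ the field $s+\theta_i$ with $\theta_i$ very negative. Each control of move $r$ is a leaf with field $\Lambda(s-r)$, attached to a base label. As $\Lambda\to\infty$, it switches at $s=r$ and shifts the field of its neighbor by an amount that we choose through its edge weight. A reset has one control on each base label, so it can shift their fields arbitrarily. In particular it can clamp any of them.

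For a rise of $i$ at time $r$, the preceding reset clamps the other base labels and makes the total field of $i$, including its neighbors' contributions, equal to $s-r$. For a test of $Z$, choose an edge $uv$ of $T_0$ inside $Z$. The preceding reset clamps all base labels except $v$, and makes the total field of $v$ equal to $1+s-r$. The controls of the test then clamp $Z\setminus\{v\}$ to $-1$. This lowers the total field of $v$ by at least $2$, so $v$ switches too. Hence our distribution of examples is a limit, in total variation, of distributions generated by tree predictors. A learner therefore reaches error $\epsilon$ on it with probability above $1/2$.

Conversely, suppose a predictor on $T'$ with slopes $U_i$ has error at most $\epsilon$. Then it is correct at some point of every interval. Let $Q$ be a connected component, in $T'$, of the set of labels that change in move $r$. Exchanging the values of $y^{r-1}$ and $y^r$ on $Q$ preserves the sum of their pairwise scores. Adding the two strict optimality conditions gives

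$$\sum_{i\in Q}U_iy^r_i>0.$$

The rises thus force $U_i>0$ for all $i\in B$, so in a test no component is a single base label. If $T'$ has no edge inside a test set $Z$, then in each test of $Z$ every member is adjacent to a control, and two members share one. Over $|B|^2$ tests, some pair shares two different controls, which is a cycle. So $T'$ has an edge inside every test set, and we can read off a splitting. □

The reduction uses the fact that no field can vary while the others stay fixed. In the rest of the paper each field has some randomness of its own.

## 4 Tree-Revealing Edge Scores

In this section we find a property of edge scores which guarantees that their maximum spanning tree predicts well. We assume that the fields are independent and *$\lambda$-regular*: each has a density $p$ and a distribution function $F$ such that, almost everywhere,

$$p\le1/2\qquad\text{and}\qquad F(1-F)\le\lambda p.$$

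For example, $N(\mu,1)$ is $2$-regular for every $\mu$. By reversing the signs of labels along the tree, we may also assume that all $w_{ij}\ge0$. This does not affect any assumption or edge score used below.

### 4.1 Messages

Deleting an edge $ij$ splits $T$ into the side of $i$ and the side of $j$. Let $[a]_w$ denote $a$ clipped to $[-w,w]$. The max-product messages are

$$a_{i\to j}=h_i+\sum_{l\ne j:\ li\in T}[a_{l\to i}]_{w_{li}}.$$

Here $2a_{i\to j}$ is the difference between the best scores on the side of $i$ with $y_i=1$ and with $y_i=-1$. When the edge is clear, we write $a=a_{i\to j}$, $b=a_{j\to i}$ and $w=w_{ij}$. The prediction satisfies

$$y_j=\operatorname{sign}(b+wy_i)=\operatorname{sign}(b+[a]_w), \tag{3}$$

and symmetrically for $y_i$. Messages and labels are nondecreasing in the fields, and messages are $1$-Lipschitz in each field. The variables $a$ and $b$ are independent, and each has density at most $1/2$.

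For $k\ne j$, the *branch* of $k$ is the component of $T-j$ containing $k$. Iterating Eq. (3) from $j$ to $k$ expresses $y_k$ as a nondecreasing function of $y_j$ and the fields in this branch. For fixed fields, this function of $y_j$ is either the identity or a constant. In the first case we say that $k$ *follows* $j$. If $k$ does not follow $j$, neither does any vertex beyond $k$. Almost surely, the best labelings with $y_j=1$ and with $y_j=-1$ differ exactly at $j$ and its followers.

We need two probabilistic facts. The first is proved in App. A.

**Lemma 4.1.** *The probability that at least two labelings score within $t$ of the maximum is at most $nt/2$. For three labelings it is at most $n^2t^2/2$.*

The second says that a message cannot skip an interval, even inside a decreasing event (one that is preserved when fields are lowered).

**Lemma 4.2.** *Let $D$ be a decreasing event, and let $b$ be nondecreasing and $1$-Lipschitz in each field. For $s<s'$,*

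$$\Pr[D,\ s<b<s']\ \ge\ \frac{s'-s}{\lambda n}\,\Pr[D,\ b\ge s']\,\Pr[b\le s].$$

*Proof.* Let $E$ be the event on the left. Let $\phi$ be $0$ below $s$, $1$ above $s'$, and linear in between. Put $f=\mathbb 1_D\,\phi(b)$ and $g=\mathbb 1\{b\le s\}$, so that $fg=0$. Let $h'$ be an independent copy of $h$. Obtain $h^{(l)}$ from $h$ by taking coordinate $l$ from $h'$, and $h^{[l]}$ by taking the first $l$ coordinates from $h'$. Telescoping, and then using the symmetry between $h_l$ and $h'_l$, gives

$$\begin{aligned}\mathbb Ef\,\mathbb Eg&=\sum_l\mathbb E\big[f(h)\,(g(h^{[l]})-g(h^{[l-1]}))\big]\\&=\sum_l\mathbb E\big[\mathbb 1\{h_l<h'_l\}\,(f(h^{(l)})-f(h))\,(g(h^{[l-1]})-g(h^{[l]}))\big].\end{aligned}$$

When $h_l<h'_l$, the last factor is $0$ or $1$, and

$$f(h^{(l)})-f(h)\le\frac1{s'-s}\int_{h_l}^{h'_l}\mathbb 1_E(h_{-l},u)\,du.$$

Indeed, if $h^{(l)}\notin D$ the left side is nonpositive, and otherwise the whole segment lies in $D$. By regularity, $\Pr[h_l<u<h'_l]\le\lambda p_l(u)$. Each term of the sum is therefore at most $\lambda\Pr[E]/(s'-s)$. Finally, $\mathbb Ef\ge\Pr[D,\ b\ge s']$. □

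### 4.2 Separating an Edge from the Other Labels

Fix $\alpha\in(0,1/2)$ and put

$$\beta=\frac{\alpha^2}{64n},\qquad\gamma=\frac{\beta^3}{16\lambda n}. \tag{4}$$

An edge of $T$ is *live* if its weight is at least $\beta$ and each endpoint takes each value with probability at least $\beta$. The *blocks* are the connected components formed by the edges $ij\in T$ with $\Pr[y_i\ne y_j]<4\beta$.

Labels in one block are nearly indistinguishable. The next lemma shows that this is the only ambiguity at a live edge: its endpoints can flip together while any given label outside their blocks stays fixed.

**Lemma 4.3.** *Let $ij$ be live, and let $k$ be on the side of $j$ but outside the block of $j$. There is an interval $(L,R)\subseteq(-w,w)$ of length at least $\beta$ such that*

$$\Pr[a\le-R]\ge\beta/4,\qquad\Pr[a\ge-L]\ge\beta/4,$$

*and the event $H=\{L<b<R,\ k\text{ does not follow }j\}$ has probability at least $\gamma$.*

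*Proof.* Some edge on the path from $j$ to $k$ has disagreement probability at least $4\beta$. One of its endpoints therefore disagrees with $y_j$ with probability at least $2\beta$, and it suffices to treat the case where $k$ is this endpoint. Negating all fields if necessary, assume $\Pr[y_j=1,y_k=-1]\ge\beta$. Let $D$ be the event that $y_k$, as a function of $y_j$, is the constant $-1$. It is decreasing and contains the event $\{y_j=1,y_k=-1\}$.

Write $A=-a$, and choose $A_0,A_1,b_0,b_1$ with

$$\Pr[A\le A_0]=\Pr[A\ge A_1]=\Pr[b\le b_0]=\Pr[D,\ b\ge b_1]=\beta/4.$$

We repeatedly use the density bound: an interval that contains $A$, or $b$, with probability at least $\beta/2$ has length at least $\beta$.

By Eq. (3), $y_i=1$ implies $A<w$, and $y_i=-1$ implies $A>-w$. Hence $(A_0,w)$ and $(-w,A_1)$ have length at least $\beta$. So do $(A_0,A_1)$ and $(-w,w)$. It follows that

$$L'=\max(-w,A_0)=[A_0]_w\qquad\text{and}\qquad R'=\min(w,A_1)=[A_1]_w$$

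satisfy $R'-L'\ge\beta$.

Now use $y_j=\operatorname{sign}(b-[A]_w)$. Each of the following events has probability at least $\beta/2$.

- The event $\{y_j=-1,\ A<A_1,\ b>b_0\}$, on which $b\in(b_0,R')$.
- The event $\{y_j=1,\ D,\ A>A_0,\ b<b_1\}$, on which $b\in(L',b_1)$.
- The event $\{D,\ b_0<b<b_1\}$.

Thus $L=\max(L',b_0)$ and $R=\min(R',b_1)$ satisfy $R-L\ge\beta$. The bounds on $a$ hold because $A_0\le L$ and $R\le A_1$. Lemma 4.2 gives $\Pr[D,\ L<b<R]\ge\frac{\beta}{\lambda n}(\beta/4)^2=\gamma$. □

Note that $H$ depends only on the side of $j$, so it is independent of $a$.

### 4.3 Moving the Weights to Another Tree

Symmetric scores $c_{uv}$ are *$\delta$-revealing* if the following holds for every edge $ij\in T$, in either orientation, every $u$ on the side of $i$ and every $v$ on the side of $j$:

1. $c_{uv}\le c_{ij}$;
2. $c_{uv}\le c_{ij}-\delta$, if $ij$ is live and $v$ is outside the block of $j$.

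Write $c(T')$ for the total score of a tree. A labeling $z$ is *$\alpha$-typical* if $\Pr[y_u=z_u,\ y_v=z_v]\ge\alpha$ for all $u\ne v$. By a union bound, the prediction is $\alpha$-typical except with probability $2n^2\alpha$.

**Proposition 4.4.** *Let $c$ be $\delta$-revealing and let $T'$ be a spanning tree. Then $c(T')\le c(T)$. If $c(T')>c(T)-\delta$, there is a function $\psi'$, consisting of pairwise terms on $T'$ and an affine part, with the following property. For every $h\in\mathbb R^n$, if the maximizer of $h^\top y+\psi(y)$ is $\alpha$-typical and leads by more than $2n\alpha$, then it is the unique maximizer of $h^\top y+\psi'(y)$.*

*Proof.* The exchange theorem of Brualdi [1969] gives a bijection $\pi:T\to T'$ such that $T-e+\pi(e)$ is a spanning tree for every $e\in T$. Thus $\pi(e)$ joins the two sides of $e$, and $c_e-c_{\pi(e)}\ge0$. This proves the first claim. If these differences sum to less than $\delta$, each is less than $\delta$. For a live edge $ij$, the edge $\pi(ij)$ then joins the block of $i$ to the block of $j$.

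Call an edge of $T$ *essential* if its weight is at least $\alpha$ and each endpoint takes each value with probability at least $\alpha$. Essential edges are live. Call a block *active* if it contains an endpoint of an essential edge.

We claim that every edge $ij\in T$ inside an active block is live. The labels of a block all agree except with probability $4n\beta\le\alpha/2$. So $y_i$ and $y_j$ take each value with probability at least $\alpha/2$, and Eq. (3) gives $\Pr[a>-w]\ge\alpha/2$ and $\Pr[b<w]\ge\alpha/2$. If $w<\beta$, the density bound yields

$$\Pr[y_i\ne y_j]\ge\Pr[a>w]\Pr[b<-w]\ge\alpha^2/16\ge4\beta,$$

a contradiction. This proves the claim. Consequently, $\pi$ maps the $r-1$ edges of an active block with $r$ vertices to $r-1$ distinct edges of $T'$ inside that block. Every active block is therefore connected in $T'$.

We obtain $\psi'$ from $\psi$ in four steps.

- For each essential edge $ij$, replace $y_iy_j$ by $y_uy_v$, where $uv=\pi(ij)$.
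- If an endpoint of $ij$ takes a value $s$ with probability less than $\alpha$, replace $y_iy_j$ by $-s(y_i+y_j)-1$. This equals $y_iy_j$ unless $y_i=y_j=s$, in which case it is smaller.
- Drop the remaining edges, whose weights are less than $\alpha$.
- Subtract $\Lambda(1-y_uy_v)$ for every edge $uv\in T'$ inside an active block.

If $y$ is constant on each active block, then $\psi'(y)\le\psi(y)+n\alpha$. For large $\Lambda$ this holds for all other $y$ as well, since active blocks are connected in $T'$. An $\alpha$-typical labeling is constant on each block and avoids the rare values in the second step. It therefore satisfies $\psi'(y)\ge\psi(y)-n\alpha$. The two inequalities give the result. □

## 5 Learning with Maximum Spanning Trees

It remains to find revealing scores that can be estimated from examples. In both theorems below, the learner is given the stated bounds on the distribution.

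### 5.1 Independent Fields

Fields are independent when, for example, each label has its own independent block of features. In this case we use

$$c_{uv}=|\operatorname{Cov}(y_u,y_v)|.$$

Recall the inequality of Harris [1960]: bounded nondecreasing functions of independent variables have nonnegative covariance. With our sign convention, the absolute value can thus be dropped.

**Lemma 5.1.** *For any independent fields that almost surely produce no ties, the covariance scores satisfy condition 1. For $\lambda$-regular fields they are $\delta$-revealing with $\delta=\beta^2\gamma^2/4$.*

*Proof.* Let $j\ne k$ lie on the path from $i$ to $k$. We first show that $\operatorname{Cov}(y_i,y_j-y_k)\ge0$. Let $\mathcal R$ denote the fields outside the branch of $k$ at $j$. Given $\mathcal R$, the label $y_i$ is either constant or equal to $y_j$. Any two $\pm1$ variables satisfy $\operatorname{Cov}(y_j,y_k)\le\operatorname{Var}(y_j)$. Hence $\operatorname{Cov}(y_i,y_j-y_k\mid\mathcal R)\ge0$, and

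$$\operatorname{Cov}(y_i,y_j-y_k)\ge\operatorname{Cov}\big(\mathbb E[y_i\mid\mathcal R],\ \mathbb E[y_j-y_k\mid\mathcal R]\big). \tag{5}$$

For fixed fields inside the branch, $y_j-y_k$ is either zero or $y_j$ minus a constant. Both conditional expectations are therefore nondecreasing in $\mathcal R$, and Harris's inequality applies. Using this result twice gives $c_{uv}\le c_{iv}\le c_{ij}$, which is condition 1.

Now let $ij$ and $k=v$ be as in Lemma 4.3. On the right of Eq. (5), condition on the side of $i$ and apply Harris's inequality to the remaining fields. This gives

$$c_{ij}-c_{iv}\ge\operatorname{Cov}(f_1(a),f_2(a)),\qquad f_1(a)=\mathbb E[y_i\mid a],\quad f_2(a)=\mathbb E[y_j-y_v\mid a].$$

For fixed fields on the side of $j$, both $y_i$ and $y_j-y_v$ are nondecreasing in $a$. On $H$ we have $y_i=y_j=\operatorname{sign}(a+b)$, while $y_v$ does not depend on $a$. So each of $f_1,f_2$ increases by at least $2\gamma$ between $-R$ and $-L$. For an independent copy $a'$ of $a$,

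$$\operatorname{Cov}(f_1,f_2)=\mathbb E\big[\mathbb 1\{a>a'\}(f_1(a)-f_1(a'))(f_2(a)-f_2(a'))\big]\ge(\beta/4)^2(2\gamma)^2.$$

Together with $c_{uv}\le c_{iv}$, this is condition 2. □

**Theorem 5.2.** *Suppose the fields are independent and log-concave, with positive standard deviations within a factor $\rho$ of each other. Then training on a maximum spanning tree of the absolute empirical label covariances learns tree predictors in time $\mathrm{poly}(n,d,\rho,1/\epsilon)$.*

*Proof.* A log-concave density with standard deviation $\sigma$ satisfies $p\le1/\sigma$ [Lovász and Vempala, 2007] and $\min(F,1-F)\le\sqrt3\,\sigma p$ [Bobkov, 1999]. Scale the score so that the smallest standard deviation is $2$. The fields are then $4\rho$-regular.

Take $\alpha=\eta/(3n^2)$ and $\delta$ as in Lemma 5.1. With $O(n^2\delta^{-2}\log n)$ examples, all scores are estimated within $\delta/(2n)$ with probability $0.9$. The resulting tree satisfies $c(T')>c(T)-\delta$. By Proposition 4.4 and Lemma 4.1, some predictor on $T'$ has error at most $2n^2\alpha+n^2\alpha=\eta$. It almost surely has no ties, since the fields have a joint density. So $T'$ is adequate. □

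**Mutual information fails:** Consider the chain $1,2,3$ with $w_{12}=1$, $w_{23}=2$ and independent fields. Let $h_1$ be uniform on $\{-10,10\}$ and $h_2$ uniform on $\{0,10\}$. Let $h_3=0$ with a small probability $r$, and $h_3=-10$ otherwise. Then $y_1=\operatorname{sign}(h_1)$, and the conditional probabilities are as follows.

| | $y_2=1$ | $y_3=1$ |
|---|---|---|
| given $y_1=-1$ | $1/2$ | $r/2$ |
| given $y_1=1$ | $(1+r)/2$ | $r$ |

Moreover, $y_3=1$ implies $y_2=1$. Thus $I(y_1;y_2)=O(r^2)$, whereas $I(y_1;y_3)$ and $I(y_2;y_3)$ are $\Omega(r)$. The Chow–Liu tree omits the edge $12$. The inequalities survive adding a little Gaussian noise to each field. After rescaling, the fields are then regular for some $\lambda$, and every labeling has positive probability. Lemma 5.1 with small $\alpha$ shows that the true chain is the unique maximum spanning tree of the covariances.

### 5.2 Shared Inputs

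When labels share features, they can be correlated without being joined by an edge. We therefore use a more local statistic. A sufficiently small change of the input almost always flips either nothing or a connected subtree. We cannot query the true predictor at perturbed inputs, but we can query a fully connected model trained to imitate it.

---
**Algorithm 1** The CO-FLIP algorithm

**Input:** examples, perturbation size $\tau$

1. Run $\mathrm{Train}$ on the complete graph to obtain a predictor $\hat y$.
2. For each of a set of fresh inputs $x$, draw $z\sim N(0,I_d)$ and compare $\hat y(x)$ with $\hat y(x+\tau z)$.
3. Let $\hat c_{uv}$ be the fraction of comparisons in which both $u$ and $v$ change.
4. Let $T'$ be a maximum spanning tree of $\hat c$, and return $\mathrm{Train}(T')$ on fresh examples.
---

Call a random vector $X$ *$K$-concentrated* if $\mathbb Ee^{s(f(X)-\mathbb Ef(X))}\le e^{Ks^2/2}$ for all real $s$ and all $1$-Lipschitz $f$. Standard examples are Gaussians with covariance at most $KI$, and arbitrary distributions on a ball of radius $\sqrt K$.

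**Theorem 5.3.** *Let $x=x_0+g$, where $x_0$ is $K$-concentrated and $g\sim N(0,I_d)$ is independent of it. Suppose $UU^\top$ is invertible with condition number at most $\kappa$. Then CO-FLIP, with suitable $\tau$ and sample sizes, learns tree predictors in time $(nd/\epsilon)^{O(\kappa(K+1))}$.*

Standard Gaussian inputs correspond to $K=0$. The condition on $U$ is typical when features outnumber labels: a Gaussian matrix with $d\ge2n$ has bounded $\kappa$ with high probability.

The proof views the fields as a mixture of independent ones. The next lemma, proved in App. A, lets us work in a single component of the mixture.

**Lemma 5.4.** *Let $\mu$ be $K'$-concentrated, and let $h\sim N(\mu,I)$ given $\mu$. If $\Pr[h\in E]\ge\zeta$, then $\Pr[h\in E\mid\mu]\ge(\zeta/2)^{2+8K'}$, except with probability $\zeta/2$ over $\mu$.*

*Proof of Theorem 5.3.* Scale the score so that $I\preceq UU^\top\preceq\kappa I$. The fields can then be generated as $h\sim N(\mu,I_n)$, where

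$$\mu=\theta+Ux_0+(UU^\top-I)^{1/2}g',\qquad g'\sim N(0,I_n).$$

Concentration constants add over independent summands, so $\mu$ is $K'$-concentrated with $K'=\kappa(K+1)$. Given $\mu$, Section 4 applies with $\lambda=2$. Set

$$\zeta=\frac{\eta}{3n^2},\quad\alpha=(\zeta/2)^{2+8K'},\quad\omega=\frac{\beta^2\gamma}{448n},\quad\tau=\frac{\omega}{64\kappa n^5d},\quad\delta=\omega\tau,$$

with $\beta,\gamma$ as in Eq. (4). The reciprocals of all these quantities are $(nd/\epsilon)^{O(K')}$.

Let $\xi=Uz$, let $y$ and $y'$ be the true predictions at fields $h$ and $h+\tau\xi$, and let $C$ be the set where they differ. Define

$$c^\mu_{uv}=\Pr[u,v\in C,\ C\text{ is connected in }T\mid\mu],\qquad c=\mathbb E_\mu c^\mu.$$

**Disconnected flips are rare:** Let $\mathcal B$ be the event that three labelings score within $t=2\tau\max(1,\|\xi\|_1)$ of the maximum at $h$. The vector $\xi$ is independent of $(\mu,h)$, and $\mathbb E\|\xi\|_1^2\le\kappa n^2$. Lemma 4.1 gives

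$$\Pr[\mathcal B\mid\mu]\le4\kappa n^4\tau^2\le\delta/(16n). \tag{6}$$

At $h$, the labeling $y'$ scores within $t$ of $y$. The loss from flipping $C$ is the sum of the nonnegative losses from flipping its components. If there are several components, flipping just one gives a third labeling within $t$, so $\mathcal B$ occurs.

**Each $c^\mu$ is $\delta$-revealing:** Fix $\mu$, and define live edges and blocks under $N(\mu,I)$. Condition 1 holds because a connected set containing $u$ and $v$ contains $i$ and $j$.

For condition 2, apply Lemma 4.3 with $k=v$. Since $\tau\le\beta$, each $b\in(L,R)$ has $-b$ in a closed subinterval of $[-R,-L]$ of length $\tau$. Apply Lemma 4.2 to $a$ on this subinterval, with $D$ the whole space. By independence,

$$\Pr[H,\ |a+b|<\tau]\ge\gamma\cdot\frac{\tau}{2n}(\beta/4)^2=14\delta.$$

On this event $j$ follows $i$. So the best labelings with $y_i=1$ and $y_i=-1$ differ at $i$ and $j$ but not at $v$, and their scores differ by $2|a+b|<2\tau$. One of them is $y$. Call the other $\bar y$.

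Given $h$, the variable $\xi^\top(\bar y-y)$ is a centered Gaussian of variance at least $4$. It exceeds $2$ with probability greater than $1/7$, and then $y'\ne y$. Outside $\mathcal B$, this forces $y'=\bar y$ with $C$ connected. Therefore

$$c^\mu_{ij}-c^\mu_{uv}\ge\Pr[i,j\in C,\ v\notin C,\ C\text{ connected}\mid\mu]\ge2\delta-\delta/(16n)\ge\delta.$$

**The scores are estimated accurately:** By Lemma 2.1, with $\mathrm{poly}(n,d,1/\delta)$ examples, $\hat y$ has error $e\le(\delta/48n)^2$ with probability $0.95$. The likelihood ratio of $N(x_0,(1+\tau^2)I)$ to $N(x_0,I)$ has second moment $(1-\tau^4)^{-d/2}\le2$. By Cauchy–Schwarz, the error of $\hat y$ at $x+\tau z$ is at most $\sqrt{2e}$.

Using $\hat y$ in place of the true predictor thus changes each joint flip probability by at most $e+\sqrt{2e}\le\delta/(16n)$. Counting disconnected flips changes it by at most $\delta/(16n)$, by Eq. (6). With $O(n^2\delta^{-2}\log n)$ comparisons, all sampling errors are at most $\delta/(8n)$ with probability $0.95$. So with probability $0.9$ we have $|\hat c_{uv}-c_{uv}|\le\delta/(4n)$ for all pairs, and

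$$c(T)-c(T')<\delta/2. \tag{7}$$

**The tree is adequate:** Fix $T'$ satisfying Eq. (7). The difference $c^\mu(T)-c^\mu(T')$ is always nonnegative, by Proposition 4.4. Markov's inequality shows that it is less than $\delta$ with probability greater than $1/2$.

There are at most $2n^2$ events that specify the values of two labels. By Lemma 5.4, except with probability $n^2\zeta\le1/3$ over $\mu$, all those with probability at least $\zeta$ have conditional probability at least $\alpha$. Choose one $\mu$ with both properties, and let $\psi'$ be given by Proposition 4.4 for $N(\mu,I)$.

Every labeling that is $\zeta$-typical under the true distribution is $\alpha$-typical under $N(\mu,I)$. The conclusion of Proposition 4.4 holds for every field vector. Hence, under the true distribution, the predictor $\operatorname{argmax}_y\,h(x)^\top y+\psi'(y)$ can err only if $y(x)$ is not $\zeta$-typical or leads by at most $2n\alpha$. Applying Lemma 4.1 in each component of the mixture bounds its error by $2n^2\zeta+n^2\alpha\le\eta$. It almost surely has no ties, so $T'$ is adequate. □

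## 6 Related Work

The closest work is Meshi et al. [2013]. Their hardness proof uses $n+1$ states per label and adversarial inputs, whereas Theorem 3.1 uses their experimental model with a Gaussian input. Their Project baseline takes a maximum spanning tree of the weights of a fully connected model. CO-FLIP has the same outline but scores edges by that model's predictions, whose accuracy we can control. Bradley and Guestrin [2010] study spanning tree methods for conditional random fields with local inputs, and prove a negative result for a family of entropy-based scores. Marchand et al. [2014] retain part of the margin of the complete graph by averaging random spanning trees, which does not yield a single tree predictor.

Learning with the LP relaxation was studied by Kulesza and Pereira [2007], Finley and Joachims [2008] and Meshi et al. [2016]. Lemma 2.1 is a routine leave-one-out bound in this setting. By itself it gives a fully connected model that solves an LP for every prediction.

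In the generative setting, Bresler and Karzand [2020], Bhattacharyya et al. [2021], Daskalakis and Pan [2021] and Boix-Adserà et al. [2021] obtain accurate tree models without recovering the true tree. We take from this literature the idea that mistakes on weak edges, and within strongly coupled groups, can be harmless. Those analyses require the distribution to be Markov on a tree, or close to such a distribution. Our outputs instead follow a perturb-and-MAP distribution [Papandreou and Yuille, 2011], which can violate the data processing inequality along its tree, as Section 5.1 shows.

Several of our tools have precedents. The covariance identity in Lemma 4.2 appears in Chatterjee [2008], and the lemma is related to the conductance bound for monotone sets of Ding and Mossel [2014]. Lemma 4.1 is a winner-gap estimate in the style of Beier and Vöcking [2006]. Lemma 5.4 is an elementary form of reverse hypercontractivity [Borell, 1982]. Finding a tree from co-occurrence counts of its subtrees is the principle behind the spanning tree construction of junction trees [Jensen and Jensen, 1994].

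## 7 Conclusion

We showed that max-margin tree predictors admit a Chow–Liu theorem. Label covariances reveal the tree when the fields are independent, and joint flips reveal it when they share a well-conditioned Gaussian input. Neither result requires the tree to be identifiable. Without a condition on the fields, even a Gaussian input leaves the problem NP-hard.

Our guarantees concern binary labels generated exactly by a tree predictor. They do not optimize the max-margin objective on an arbitrary training set. The polynomials are large, and we have not tested the algorithms empirically. Can the running time be made polynomial in $\kappa$? Theorem 3.1 does not exclude this. Is there a revealing score for larger label sets, or one that tolerates data that no tree predicts perfectly?

## A Deferred Proofs

**Proof of Lemma 2.1:** Restricted to the true tree, every $q\in\mathcal L_G$ gives the marginals of a distribution over labelings. Since the sample has no ties, a large multiple of the true parameters satisfies Eq. (2). If a new example satisfies its constraint, every maximizer $q$ has $\Delta(q,y)=0$, so the prediction is correct.

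It suffices to impose the constraints at the vertices of $\mathcal L_G$, and there are at most $n(n+d)$ parameters. By the optimality conditions and Carathéodory's theorem for cones, the unique solution is determined by at most $n(n+d)$ examples. Among $M+1$ examples, at most that many can therefore violate the solution trained on the other $M$. Exchangeability gives the bound. □

**Proof of Lemma 4.1:** Two distinct labelings differ at some $i$. If both are within $t$ of the maximum, the best scores with $y_i=1$ and with $y_i=-1$ differ by at most $t$. Their difference is $2h_i$ plus a function of the other fields. So $h_i$ lies in an interval of length $t$ determined by those fields, which has probability at most $t/2$. Sum over $i$.

Three distinct labelings show three distinct patterns on some pair $i,j$. One of these patterns differs from the second only at $i$, and from the third only at $j$. Compare the best scores having these patterns. If all are within $t$ of the maximum, then $h_i$ and $h_j$ each lie in an interval of length $t$ determined by the remaining $n-2$ fields. This has probability at most $t^2/4$. Sum over the $4\binom n2$ choices of pair and pattern. □

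**Proof of Lemma 5.4:** Let $p(\mu)=\Pr[h\in E\mid\mu]$. The likelihood ratio of $N(\mu',I)$ to $N(\mu,I)$ has second moment $e^{\|\mu-\mu'\|^2}$. By Cauchy–Schwarz,

$$p(\mu)\ge p(\mu')^2e^{-\|\mu-\mu'\|^2}.$$

The set $\{\mu':p(\mu')\ge\zeta/2\}$ has probability at least $\zeta/2$. Let $f(\mu)$ be the distance to this set, and put $r=\sqrt{2K'\ln(2/\zeta)}$. Concentration gives

$$\zeta/2\le\Pr[f=0]\le e^{-(\mathbb Ef)^2/2K'},$$

so $\mathbb Ef\le r$, and then $\Pr[f\ge2r]\le\zeta/2$. Outside this event,

$$p(\mu)\ge(\zeta/2)^2e^{-4r^2}=(\zeta/2)^{2+8K'}.\qquad\square$$
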